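\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Rate of Generalization Improvement\\ in the Terminal Phase of Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained with the cross-entropy (CE) loss often keeps gaining test accuracy after it fits the train set, in the terminal phase of training (TPT) where neural collapse appears. The usual explanation is that an upper bound on the test error decreases. We determine the worst-case test error itself, at every step of gradient descent. For two classes, $N$ samples, margin $\gamma$ and training time $t$, a linear or kernel model started at zero has worst-case error of order
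\[
\min\Big\{1,\ \frac{\log(2+\gamma^2t)}{\gamma^2N\log(1+t/N)}+\frac{\log(1/\delta)}{N}\Big\}
\]
at confidence $1-\delta$. The upper and lower bounds match up to absolute constants. Thus gradient descent on CE is an optimal large-margin learner, but only if it runs polynomially longer than it needs to fit the data. The upper bound extends to $C$ classes, with logarithmic dependence on $C$, and to networks that stay close to their linearization. It follows from a high-probability bound that needs no separability and has no logarithm of $N$: the test error is controlled by the area under the training curve divided by the unnormalized margin. The lower bound holds on runs that converge to neural collapse. We also find the sharp dependence on the initialization, which shows how the choice of a simplex classifier can affect generalization, and for how long.
\end{abstract}

\section{Introduction}

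\citet{papyan} studied what happens when CE training continues after the train accuracy has reached $100\%$. In this \emph{terminal phase of training} (TPT), the last-layer features of each class contract to a point, and these points form a regular simplex aligned with the classifier. This is \emph{neural collapse} (NC). Over the same period the test accuracy goes up.

\citet{gao} asked for a theory of the second observation. They showed that the smallest train margin $p_{\min}$ diverges as the loss vanishes, and they derived a multiclass margin bound whose terms shrink as the margins grow. Two difficulties remain. The complexity term of such a bound grows with the weights, so a larger unnormalized margin need not improve it. More importantly, a falling upper bound does not show that the error falls.

\medskip\noindent\textbf{\textit{Question 1: By how much does the test error improve during TPT, and how long must training last?}}\medskip

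To our knowledge this was open even for logistic regression. \citet{shamir} proved that the error after $t$ steps is $\tilde O(1/(\gamma^2t)+1/(\gamma^2N))$. This is flat for $t\ge N$, so the effect of TPT is hidden in the suppressed logarithms. Uniform margin bounds cannot uncover it, because they necessarily contain a logarithm of their own \citep{gronlund,larsen}. Sharp rates are known for the test \emph{loss} \citep{sk}, but these rates increase during TPT.

In Section~\ref{sec:improve} we answer the question for models that are affine in their parameters. With $C$ classes and initial margins at least $-b$, put
\begin{equation}\label{eq:law}
\Lambda=b+\log\big(eC(1+\gamma^2t)\big),\qquad
\mathcal{E}(t)=\frac{\Lambda}{\gamma^2N\log(1+t/N)}.
\end{equation}
For two classes and constant confidence, the worst-case test error at time $t$ has order $\min\{1,\mathcal{E}(t)\}$. The numerator measures the total push that the samples have given to the model. The factor $\log(1+t/N)$ is the margin that a single sample can gain through its own gradients. At $t\approx N$ the total push is already large, while this margin has only begun to grow. The error improves as the second catches up with the first.

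\citet{gao} also reported that runs with different fixed simplex classifiers reach different test accuracies. They named this \emph{non-conservative generalization}.

\medskip\noindent\textbf{\textit{Question 2: How much can the choice of the simplex matter, and for how long?}}\medskip

In Section~\ref{sec:noncons} we observe that, when the features end in a linear layer, the simplex acts only through the initialization. Its effect on the worst-case error is therefore measured by $b$ in \eqref{eq:law}. This effect can separate constant error from optimal error deep inside TPT, and it fades like $1/\log t$.

Our contributions are the following.
\begin{itemize}
\item We prove a high-probability bound for gradient descent in terms of the area under the training curve and the unnormalized margin (Theorem~\ref{thm:area}).
\item We determine the worst-case test error at every time (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, a finite run of plain gradient descent attains the optimal rate $(\gamma^{-2}+\log(1/\delta))/N$, and a long TPT is necessary for this. The upper bound carries over to networks in the lazy regime (Theorem~\ref{thm:net}).
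\item We prove that non-conservative generalization occurs, and that no simplex is better than another under Gaussian initialization (Section~\ref{sec:noncons}).
\end{itemize}

\section{Related Work}

\textbf{Neural Collapse.} Most NC theory concerns the train set. For unconstrained features, \citet{zhu} describe the landscape and \citet{garrod} prove convergence of gradient flow from a structured initialization. \citet{yang} propose fixing the classifier to a simplex. On the test side, \citet{galanti} relate collapse to transfer, while \citet{hui} argue that collapse on the train set does not carry over to new data. \citet{hong} and \citet{wu} study collapse together with test error for particular networks and data models. Late drops in test error have been proved for large initialization with weight decay \citep{lyu}. Our main effect needs neither.

\textbf{Generalization Analysis.} Margins were used to explain progress after zero train error by \citet{schapire}. Gradient descent on the logistic loss converges in direction to the hard-margin SVM \citep{soudry}. Our optimization lemma uses the standard comparator and perceptron arguments for this setting \citep{jt18,jt20}. Stability gives bounds in expectation for gradient methods \citep{hardt,taheri}. Passing to high probability is a separate problem: the inequality of \citet{bkz} needs uniform stability and loses a logarithm, and an optimal leave-one-out bound does not imply an optimal tail bound \citep{adenali}. Tail bounds without logarithms for the exact hard-margin SVM are the subject of \citet{bhmz} and \citet{hk21}.

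One part of our method is borrowed. We recall from a recent preprint of \citet{hk26}, cited here from memory, the plan of bounding moments of the SVM error by counting deletion sets, and of counting them by trading entropy against the variance of the separator. That argument rests on the optimality conditions of the SVM, which an iterate of gradient descent does not satisfy. We replace them by a one-step variance inequality and by repeated sweeps along the trajectory. Everything we need from this plan is proved below.

\section{Preliminary}\label{sec:prelim}

A \emph{simplex equiangular tight frame} (ETF) is a matrix $M=[M_1,\dots,M_C]\in\R^{d\times C}$ with $M^TM=I-\frac1C\mathbf{1}\mathbf{1}^T$. We have fixed the scale so that $\|M\|_{\rm op}=1$. Rotating or permuting the columns gives another simplex ETF. A model with fixed classifier $M$ maps a feature $z\in\R^d$ to the logits $M^Tz$.

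\begin{definition}[\textbf{Neural Collapse}]
Let $z_i(s)$ be the feature of the $i$-th train sample after $s$ steps, and let $y_i$ be its label. We say that \emph{NC emerges} if there are scalars $\lambda_s>0$ such that $z_i(s)/\lambda_s\to M_{y_i}$ for every $i$.
\end{definition}

\begin{definition}[\textbf{Affine Model}]
An affine model has parameters $\theta$ in a real Hilbert space, an initial point $\theta_0$, and logits
\[
f(\theta;x)=f(\theta_0;x)+J(x)(\theta-\theta_0)\in\R^C,\qquad \|J(x)\|_{\rm op}\le1 .
\]
The model and $\theta_0$ are chosen independently of the train set.
\end{definition}

This covers multiclass logistic regression, kernel classifiers and linearized networks. It also covers the \emph{fixed-ETF model}, with parameter $W$, features $z=Wx$ for $\|x\|\le1$, and logits $M^TWx$. Here $x$ may be the output of a frozen backbone.

\section{Theoretical Results}

\textbf{Notations.} The train set $(x_i,y_i)_{i=1}^N$ is drawn i.i.d.\ from a distribution with $C\ge2$ classes. For logits $u$, let $\ell(u,y)=-\log\operatorname{softmax}(u)_y$ and $q(u,y)=1-\operatorname{softmax}(u)_y$. Let $L(\theta)$ and $Q(\theta)$ be their averages over the train set, so that $Q\le L$. We run
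\[
\theta_{s+1}=\theta_s-\eta\nabla L(\theta_s),\qquad 0<\eta\le1,
\]
for $T\ge1$ steps and call $t=\eta T$ the training time. The margin and the test error are
\[
\mu(\theta;x,y)=f_y(\theta;x)-\max_{y'\ne y}f_{y'}(\theta;x),\qquad
\err(\theta)=\P_{x,y}\big(\mu(\theta;x,y)\le0\big).
\]
The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants only. Logarithms are natural.

\subsection{Generalization Improvement in the Terminal Phase}\label{sec:improve}

Our first result uses two quantities that can be read from a run:
\[
A=\eta\sum_{s<T}Q(\theta_s),\qquad N_m=\#\{i:\mu(\theta_T;x_i,y_i)<m\}.
\]
The first is the area under the training curve of $Q$. It is at most the area under the loss curve.

\begin{theorem}[\textbf{Area-over-Margin Bound}]\label{thm:area}
Consider any affine model and any distribution. Fix $T$, $\eta$, $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
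\[
\err(\theta_T)\le\P_{x,y}\big(\mu(\theta_T;x,y)\le m/2\big)\lesssim\frac1N\Big(N_m+\frac{A\log C}{m}+\log\frac2\delta\Big).
\]
\end{theorem}

\begin{remark}[\textbf{The role of the unnormalized margin}]
Let $p_{\min}=\min_i\mu(\theta_T;x_i,y_i)$. A union bound over $m=1,2,4,\dots$ shows that, with probability at least $1-\delta$, if $p_{\min}\ge1$ then
\[
\err(\theta_T)\lesssim\frac1N\Big(\frac{A\log C}{p_{\min}}+\log\log(4p_{\min})+\log\frac2\delta\Big).
\]
So the margin tracked by \citet{gao} does control the test error, once it is measured against $A$.
\end{remark}

To turn this into a rate, we assume that the data can be separated.

\begin{definition}[\textbf{Separability}]
Let $\gamma\in(0,1]$ and $b\ge0$. An affine model and a distribution are \emph{$(\gamma,b)$-separable} if there is a unit vector $\theta^*$ such that, almost surely,
\[
[J(x)\theta^*]_y-[J(x)\theta^*]_{y'}\ge\gamma\ \text{ for all }y'\ne y,\qquad\text{and}\qquad\mu(\theta_0;x,y)\ge-b.
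\]
\end{definition}

If the initial logits vanish, then we can take $b=0$. Recall $\Lambda$ and $\mathcal{E}$ from \eqref{eq:law}.

\begin{theorem}[\textbf{Upper Bound at Every Time}]\label{thm:upper}
Assume $(\gamma,b)$-separability, and fix $T$, $\eta$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\err(\theta_T)\le\P_{x,y}\big(\mu(\theta_T;x,y)\le1/2\big)\lesssim\mathcal{E}(t)\log C+\frac{\log(2/\delta)}N .
\]
Moreover, the train accuracy is almost surely $100\%$ whenever $t>6N\Lambda/\gamma^2$.
\end{theorem}

\begin{theorem}[\textbf{Matching Lower Bound}]\label{thm:lower}
Let $C=2$, and fix any $N,T\ge1$, $\eta\in(0,1]$, $\gamma\in(0,1/4]$ and $b\ge0$.
\begin{itemize}
\item[(a)] There is a $(\gamma,b)$-separable instance of the fixed-ETF model, with equally likely classes, in which with probability at least $2/3$ both NC emerges and
\[
\err(\theta_T)\gtrsim\min\{1,\mathcal{E}(t)\}.
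\]
Swapping the two columns of $M$, with $W_0$ and the data unchanged, gives a $(\gamma,0)$-separable instance, in which NC emerges on the same event.
\item[(b)] For each $\delta\in(0,1/2]$ there is a $(\gamma,b)$-separable instance in which $\err(\theta_T)\gtrsim\min\{1,\log(2/\delta)/N\}$ with probability at least $\delta$.
\end{itemize}
\end{theorem}

\begin{remark}[\textbf{A long TPT is necessary and sufficient}]
Take $C=2$, $b=0$ and $\gamma^2N\ge2$. Then $\mathcal{E}$ decreases in $t$, and its order is
\[
\frac{\log(2+\gamma^2t)}{\gamma^2t}\quad\text{for }t\le N,\qquad\qquad
\frac1{\gamma^2N}\Big(1+\frac{\log(\gamma^2N)}{\log(1+t/N)}\Big)\quad\text{for }t\ge N.
\]
No learner has a worst-case rate better than $(\gamma^{-2}+\log(1/\delta))/N$, since $\lfloor\gamma^{-2}\rfloor$ orthonormal points are shattered with margin $\gamma$ \citep{ehkv}. At constant confidence and for large $\gamma^2N$, gradient descent attains this rate if and only if $t\ge N(\gamma^2N)^{\Omega(1)}$. For fixed $\gamma$, it fits the train set in time $O(N\log N)$.
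\end{remark}

The two theorems together show that the error falls along a single run.

\begin{corollary}\label{cor:fall}
Fix $\gamma\in(0,1/4]$ and $\eta=1$, and let $T_1=\lceil N\log^2N\rceil$ and $T_2=N^2$. For every large $N$ there is a two-class $(\gamma,0)$-separable instance in which the following holds with probability at least $1/2$. The train accuracy is $100\%$ from step $T_1$ on, NC emerges, and
\[
\err(\theta_{T_1})\gtrsim\frac{\log N}{\log\log N}\cdot\frac1{\gamma^2N},\qquad
\err(\theta_{T_2})\lesssim\frac1{\gamma^2N}.
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:lower}(a) at $T_1$, and Theorem~\ref{thm:upper} at $T_2$ with $\delta=1/6$. For large $N$, every $t\ge T_1$ satisfies $t>6N\Lambda/\gamma^2$.
\end{proof}

Next consider a nonlinear network $f(\theta;x)$, trained with the Jacobians $J(\theta;x)$ that backpropagation returns. Its \emph{tangent model} is $\bar f(\theta;x)=f(\theta_0;x)+J(\theta_0;x)(\theta-\theta_0)$.

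\begin{theorem}[\textbf{Networks in the Lazy Regime}]\label{thm:net}
Suppose that the tangent model is a $(\gamma,b)$-separable affine model. Put $D=3\Lambda/\gamma$ and $\varepsilon=\gamma^3/(250\Lambda^2)$. Suppose that for almost every $x$, and all $\theta$ with $\|\theta-\theta_0\|\le D$,
\[
\|J(\theta;x)-J(\theta_0;x)\|_{\rm op}\le\varepsilon,\qquad\|f(\theta;x)-\bar f(\theta;x)\|\le\varepsilon D.
\]
Then, with probability at least $1-\delta$, gradient descent on the network satisfies
\[
\err(\theta_T)\lesssim\mathcal{E}(t)\log C+\frac{\log(2/\delta)}{N}.
\]
\end{theorem}

\begin{remark}[\textbf{The required width}]
The tolerance $\varepsilon$ does not involve $N$, and depends on $t$ only through a logarithm. For example, take features $\sigma(Wx)\in\R^d$ with $\|x\|\le1$ and $|\sigma'|,|\sigma''|\le1$. Let $M$ be a stack of $d/C$ copies of $\sqrt{C/d}\,(I-\frac1C\mathbf{1}\mathbf{1}^T)$. Its rows have norm at most $\sqrt{C/d}$, so the Jacobian is $\sqrt{C/d}$-Lipschitz in $W$. Both inequalities then hold once $d\ge750^2C\Lambda^6/\gamma^8$. The theorem itself requires no smoothness. Estimates of this type for wide ReLU networks appear in \citet{als} and \citet{jt20}.
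\end{remark}

\subsection{The Size of Non-conservative Generalization}\label{sec:noncons}

In the experiments of \citet{gao}, a linear layer sits between the backbone and a fixed ETF. For this architecture, the following simple fact holds with any backbone, lazy or not.

\begin{proposition}[\textbf{The ETF Acts through the Initialization}]\label{prop:etf}
Let the logits be $M^TW\phi(x;\vartheta)$, where $M$ is a fixed simplex ETF, and run gradient descent on $(W,\vartheta)$. The logit functions at all steps depend on $(M,W_0)$ only through $M^TW_0$. If $W_0$ has i.i.d.\ centered Gaussian entries and is independent of $\vartheta_0$ and the data, then the sequence of test errors has the same law for every $M$.
\end{proposition}
\begin{proof}
The loss is a function $\tilde L(U,\vartheta)$ of $U=M^TW$ and $\vartheta$. One step changes $U$ by $-\eta M^TM\nabla_U\tilde L$ and $\vartheta$ by $-\eta\nabla_\vartheta\tilde L$. The matrix $M^TM$ is the same for all ETFs. In the Gaussian case, the columns of $M^TW_0$ are independent centered Gaussians whose covariance is a fixed multiple of $M^TM$.
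\end{proof}

For a fixed $W_0$, however, the choice of ETF can be decisive.

\begin{corollary}\label{cor:noncons}
Fix $\gamma\in(0,1/4]$ and $\eta=1$, and let $T=N^3$. For every large $N$ there are a two-class distribution, an initial $W_0$, and two ETFs that differ by a permutation, such that the following holds with probability at least $1/2$. On the same train set, both runs have $100\%$ train accuracy at step $T$, and NC emerges in both. Yet one has $\err(\theta_T)\gtrsim1$ and the other has $\err(\theta_T)\lesssim1/(\gamma^2N)$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:lower}(a) with $b=N\log N$. For large $N$ we have $\mathcal{E}(t)\ge1$ and $t>6N\Lambda/\gamma^2$. Apply Theorem~\ref{thm:upper} to the swapped instance, with $b=0$ and $\delta=1/6$.
\end{proof}

\begin{remark}[\textbf{How long the effect lasts}]
Corollary~\ref{cor:noncons} uses a very large initialization to obtain the extreme gap. In general, an initial margin deficit $b$ contributes $b/(\gamma^2N\log(1+t/N))$ to the worst-case error. This reaches the level $1/(\gamma^2N)$ only when $\log(1+t/N)\gtrsim b$. Forgetting an unfavorable ETF can therefore take time exponential in the size of the initial logits.
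\end{remark}

\subsection{Discussions}

The examples behind Theorem~\ref{thm:lower} show what TPT can repair. Common samples build a large margin early, along a direction that is wrong for a group of rare samples. The rare train samples are then fitted with the help of their individual features, so the train error vanishes while new members of the group are still misclassified. CE keeps raising the margins of the rare train samples. Each such update also strengthens the feature that the group shares, until new members are classified correctly too.

Our results have limits. The rate is a worst case over distributions, and the hard distribution depends on $N$ and $t$. We do not claim that the error is monotone for every distribution. The lower bound is for two classes, so the dependence on $C$ may be improvable, and our constants are large. Finally, apart from Proposition~\ref{prop:etf}, we do not treat networks whose Jacobians move far during training.

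\section{Conclusion}

We determined the worst-case test error of CE gradient descent on two-class affine models, as a function of the sample size, margin, initialization, confidence and training time. The error keeps improving after the train set is fitted, and from zero initialization it becomes optimal after a polynomially long terminal phase. The choice of a fixed simplex enters the same formula through the initial logits. Whether an area-over-margin bound holds under strong feature learning remains open.

\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et~al.(2023)]{adenali} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, N.~Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. \emph{COLT}, 2023.
\bibitem[Allen-Zhu et~al.(2019)]{als} Z.~Allen-Zhu, Y.~Li, Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Bousquet et~al.(2020a)]{bhmz} O.~Bousquet, S.~Hanneke, S.~Moran, N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
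\bibitem[Bousquet et~al.(2020b)]{bkz} O.~Bousquet, Y.~Klochkov, N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem[Ehrenfeucht et~al.(1989)]{ehkv} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.
\bibitem[Galanti et~al.(2022)]{galanti} T.~Galanti, A.~Gy\"orgy, M.~Hutter. On the role of neural collapse in transfer learning. \emph{ICLR}, 2022.
\bibitem[Gao et~al.(2023)]{gao} P.~Gao, Q.~Xu, Y.~Yang, P.~Wen, H.~Shao, Z.~Yang, B.~Ghanem, Q.~Huang. Towards demystifying the generalization behaviors when neural collapse emerges. arXiv:2310.08358, 2023.
\bibitem[Garrod et~al.(2025)]{garrod} C.~Garrod, J.~P.~Keating, C.~Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.
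\bibitem[Gr{\o}nlund et~al.(2020)]{gronlund} A.~Gr{\o}nlund, L.~Kamma, K.~G.~Larsen. Near-tight margin-based generalization bounds for support vector machines. \emph{ICML}, 2020.
\bibitem[Hanneke and Kontorovich(2021)]{hk21} S.~Hanneke, A.~Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. \emph{ALT}, 2021.
\bibitem[Hanneke and Kontorovich(2026)]{hk26} S.~Hanneke, A.~Kontorovich. Sharp margin-based generalization bounds for realizable SVM. Preprint, 2026. Bibliographic details from memory.
\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, B.~Recht, Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Hong and Ling(2024)]{hong} W.~Hong, S.~Ling. Beyond unconstrained features: neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.
\bibitem[Hui et~al.(2022)]{hui} L.~Hui, M.~Belkin, P.~Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384, 2022.
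\bibitem[Ji and Telgarsky(2018)]{jt18} Z.~Ji, M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
\bibitem[Ji and Telgarsky(2020)]{jt20} Z.~Ji, M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem[Larsen and Schalburg(2025)]{larsen} K.~G.~Larsen, N.~Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv preprint, 2025.
\bibitem[Lyu et~al.(2024)]{lyu} K.~Lyu, J.~Jin, Z.~Li, S.~S.~Du, J.~D.~Lee, W.~Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem[Papyan et~al.(2020)]{papyan} V.~Papyan, X.~Y.~Han, D.~L.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem[Schapire et~al.(1998)]{schapire} R.~E.~Schapire, Y.~Freund, P.~Bartlett, W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.
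\bibitem[Schliserman and Koren(2023)]{sk} M.~Schliserman, T.~Koren. Tight risk bounds for gradient descent on separable data. \emph{NeurIPS}, 2023.
\bibitem[Shamir(2021)]{shamir} O.~Shamir. Gradient methods never overfit on separable data. \emph{JMLR}, 22, 2021.
\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar, N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem[Taheri and Thrampoulidis(2024)]{taheri} H.~Taheri, C.~Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. \emph{JMLR}, 25, 2024.
\bibitem[Wu and Mondelli(2025)]{wu} D.~Wu, M.~Mondelli. Neural collapse beyond the unconstrained features model: landscape, dynamics, and generalization in the mean-field regime. arXiv:2501.19104, 2025.
\bibitem[Yang et~al.(2022)]{yang} Y.~Yang, S.~Chen, X.~Li, L.~Xie, Z.~Lin, D.~Tao. Inducing neural collapse in imbalanced learning: do we really need a learnable classifier at the end of deep neural network? \emph{NeurIPS}, 2022.
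\bibitem[Zhu et~al.(2021)]{zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, Q.~Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:area}}

We first record some facts about CE. Fix the label $y$ and let $p=\operatorname{softmax}(u)$. Write
\[
g(u)=-\nabla_u\ell(u,y)=\sum_{y'\ne y}p_{y'}(\mathbf{e}_y-\mathbf{e}_{y'}).
\]
The Hessian of $\ell$ is $\operatorname{diag}(p)-pp^T$. Its quadratic form at a unit vector is the variance of the coordinates of that vector under $p$. These coordinates lie in an interval of length $\sqrt2$, so the variance is at most $1/2$. Thus $\ell$ is nonnegative, convex and $\frac12$-smooth. We have
\begin{equation}\label{eq:ce}
\|g\|\le\sqrt2\,q,\qquad\|g\|^2\le\ell,\qquad\ip{g(u)-g(u')}{u-u'}\le-2\|g(u)-g(u')\|^2 .
\end{equation}
The first inequality is the triangle inequality. The second follows from $0\le\ell(u+2g)\le\ell(u)-\|g\|^2$. The third is co-coercivity of the gradient.

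For random vectors we write $\Cov(X,Y)=\E\ip{X-\E X}{Y-\E Y}$ and $\Var(X)=\Cov(X,X)$.

\subsection{Counting deletion sets}

Fix integers $K\ge1$ and $1\le r\le N$, and fix \emph{any} $n=N+r$ labeled points. For $B\subset[n]$ with $|B|=r$, train on the $N$ points outside $B$. The iterates $\theta_s$, the values $Q_s=Q(\theta_s)$, and the final margins $\mu_i=\mu(\theta_T;x_i,y_i)$ for $i\in[n]$ are then functions of $B$. Let $\mathcal{B}$ be the family of all such $B$ with
\[
\eta\sum_{s<T}Q_s\le\frac{Km}{\log C},\qquad\#\{i\notin B:\mu_i<m\}\le K,\qquad\mu_i\le\frac m2\ \text{ for all }i\in B.
\]

\begin{lemma}[\textbf{Deletion Count}]\label{lem:count}
$|\mathcal{B}|\le4^{r+K}e^{6400K}$.
\end{lemma}

The bound depends neither on $N$ nor on $T$. To prove it, let $B$ be uniform on a nonempty subfamily of $\mathcal{B}$, and put $\pi_i=\P(i\in B)$. Call $i$ \emph{open} if $0<\pi_i<1$. For an open $i$, put
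\[
\Delta_{i,s}=\E[\theta_s\mid i\notin B]-\E[\theta_s\mid i\in B].
\]

\begin{lemma}[\textbf{One Step}]\label{lem:step}
Let $0<\rho\le1/2$ and $s<T$. If every open $i$ satisfies $\pi_i\le\rho$ and $\pi_i\|\Delta_{i,s}\|\le\rho m$, then
\[
\Var(\theta_{s+1})\le\Var(\theta_s)+11\rho m\,\eta\,\E Q_s .
\]
\end{lemma}

\begin{proof}
Indices with $\pi_i=1$ never enter the update, so we omit them. If $\pi_i=0$, set $\Delta_{i,s}=0$. Write $J_i=J(x_i)$, $u_i=f(\theta_s;x_i)$, $g_i=g(u_i)$ and $\tilde g_i=\mathbf{1}\{i\notin B\}g_i$. Then
\[
\theta_{s+1}=\theta_s+h,\qquad h=\frac\eta N\sum_iJ_i^T\tilde g_i,\qquad\frac1N\sum_i\|\E\tilde g_i\|\le\sqrt2\,\E Q_s .
\]
Put $\sigma_i^2=(1-\pi_i)\Var(g_i\mid i\notin B)$. The model is affine, and $\E[u_i\mid i\notin B]-\E u_i=\pi_iJ_i\Delta_{i,s}$. Hence
\[
\Cov(\theta_s,J_i^T\tilde g_i)=\Cov(u_i,\tilde g_i)=(1-\pi_i)\Cov(u_i,g_i\mid i\notin B)+\pi_i\ip{J_i\Delta_{i,s}}{\E\tilde g_i}.
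\]
Apply the last inequality of \eqref{eq:ce} to two independent copies of $B$ conditioned on $i\notin B$. It shows that the first term on the right is at most $-2\sigma_i^2$. The second is at most $\rho m\|\E\tilde g_i\|$. Therefore
\begin{equation}\label{eq:cov}
2\Cov(\theta_s,h)\le-\frac{4\eta}N\sum_i\sigma_i^2+2\sqrt2\,\rho m\,\eta\,\E Q_s .
\end{equation}
By the law of total variance,
\[
\Var(\tilde g_i)=\sigma_i^2+\frac{\pi_i}{1-\pi_i}\|\E\tilde g_i\|^2\le\sigma_i^2+2\rho\|\E\tilde g_i\|^2 .
\]
Minkowski's inequality gives $\sqrt{\Var(h)}\le\frac\eta N\sum_i\sigma_i+2\sqrt\rho\,\eta\,\E Q_s$. We square this and use Cauchy--Schwarz, together with $n\le2N$, $\eta\le1$ and $Q_s\le1\le m$:
\begin{equation}\label{eq:var}
\Var(h)\le\frac{4\eta}N\sum_i\sigma_i^2+8\rho m\,\eta\,\E Q_s .
\end{equation}
Adding \eqref{eq:cov} and \eqref{eq:var} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
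Assume that $\mathcal{B}$ is nonempty, and draw $B$ uniformly from it. We identify $B$ by adaptive yes/no questions. Given the answers so far, $B$ is uniform on a subfamily. The quantities that define the next question refer to this conditional law.

A question whose answer is yes with probability $\pi$ has \emph{cost} equal to its binary entropy. This is at most $\log2$ and at most $\pi\log(e/\pi)$. By the chain rule for entropy, $\log|\mathcal{B}|$ is the expected total cost of any procedure that identifies $B$. For each $s$, asking about an event $F$ of probability $\pi$ lowers the conditional variance of $\theta_s$, on average, by
\[
\pi(1-\pi)\big\|\E[\theta_s\mid F]-\E[\theta_s\mid F^c]\big\|^2\ge0 .
\]
We call this the \emph{drop at time $s$}.

\medskip\noindent\textbf{The procedure.} There are rounds $j=1,2,\dots$, and round $j$ uses $\rho=2^{-j}$. Each round sweeps through stages $s=0,\dots,T-1$. In stage $s$ we ask questions of the following kinds, in any fixed order, until none is available.
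\begin{itemize}
\item[(I)] If $i$ is open and $\P(\mu_i<m)>1/2$, ask whether $i\in B$.
\item[(II)] If $i$ is open, $\P(\mu_i<m)\le1/2$ and $\pi_i>\rho$, choose $y'\ne y_i$ such that
\[
\xi=f_{y_i}(\theta_T;x_i)-f_{y'}(\theta_T;x_i)\quad\text{satisfies}\quad\P(\xi\le m/2)>\rho/C,
\]
and ask whether $\xi\le m/2$. Such a $y'$ exists because $i\in B$ implies $\mu_i\le m/2$.
\item[(III)] If $i$ is open, $\pi_i\le\rho$ and $\pi_i\|\Delta_{i,s}\|>\rho m$, ask whether $i\in B$.
\end{itemize}
In (II) we have $\P(\xi\ge m)\ge\P(\mu_i\ge m)\ge1/2$. So every question splits the current subfamily into two nonempty parts, and every stage ends. At the end of a stage, the hypotheses of Lemma~\ref{lem:step} hold. Once $\rho<1/|\mathcal{B}|$, every open index has $\pi_i>\rho$. So in that round no open index survives, and $B$ is identified.

\medskip\noindent\textbf{The variance in one round.} Let $V_s$ and $V_s'$ be the conditional variances of $\theta_s$ at the start and at the end of stage $s$, averaged over all answers. Let $V_T$ be the averaged conditional variance of $\theta_T$ at the end of the round. We have $V_0=0$. Lemma~\ref{lem:step} gives $V_{s+1}\le V_s'+11\rho m\eta\E Q_s$, where $\E$ is now unconditional. Summing over $s$,
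\begin{equation}\label{eq:round}
V_T+\sum_{s<T}(V_s-V_s')\le\frac{11\cdot2^{-j}Km^2}{\log C}.
\end{equation}
All terms on the left are nonnegative. The term $V_s-V_s'$ is the expected sum of the drops at time $s$ of the questions in stage $s$.

\medskip\noindent\textbf{The cost of (I).} Each index receives at most one question of this kind. Given that it receives one, $\mu_i<m$ has probability above $1/2$. For every $B\in\mathcal{B}$, at most $r+K$ indices have $\mu_i<m$. So the expected number of these questions, over all rounds, is at most $2(r+K)$. Their expected cost is at most $(r+K)\log4$.

\medskip\noindent\textbf{The cost of (II).} Let $F=\{\xi\le m/2\}$ and $\pi=\P(F)\in(\rho/C,1/2]$. We have $\E[\xi\mid F]\le m/2$. Since $\P(\xi\ge m)\ge1/2$, we also have $\E[\xi\mid F^c]\ge3m/4$. Now $\xi$ is an affine, $\sqrt2$-Lipschitz function of $\theta_T$. So the drop at time $T$ is at least $\frac\pi2\cdot\frac{m^2}{32}$, and the cost is at most $64\log(eC/\rho)/m^2$ times this drop.

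There are no such questions in round $1$, because they require $\rho<\pi_i\le\P(\mu_i<m)\le1/2$. In a round $j\ge2$, the expected sum of all drops at time $T$ is at most the value of $V_T$ from round $j-1$. By \eqref{eq:round}, the expected cost in round $j$ is at most
\[
1408\,K\,2^{-j}\,\frac{\log(eC2^j)}{\log C}.
\]

\medskip\noindent\textbf{The cost of (III).} The drop at time $s$ is at least $\rho^2m^2/(2\pi_i)$. The function $\pi^2\log(e/\pi)$ increases on $(0,1]$. So the ratio of the cost to this drop is at most
\[
\frac{2\pi_i^2\log(e/\pi_i)}{\rho^2m^2}\le\frac{2\log(e/\rho)}{m^2}.
\]
By \eqref{eq:round}, the expected cost in round $j$ is at most $22K2^{-j}\log(e2^j)/\log C$.

\medskip
Finally, $\sum_{j\ge1}2^{-j}\log(eC2^j)=\log(4eC)\le4.45\log C$. Adding the three costs gives
\[
\log|\mathcal{B}|\le(r+K)\log4+1430\cdot4.45\,K\le(r+K)\log4+6400K.\qedhere
\]
\end{proof}

\subsection{From the count to the tail bound}

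Let $R=\P_{x,y}(\mu(\theta_T;x,y)\le m/2)$, which is a function of the train set. For an integer $K\ge1$, let $G_K$ be the event that $N_m\le K$ and $A\le Km/\log C$.

Let $1\le r\le N$ and draw $N+r$ points i.i.d. A fixed set $B$ of size $r$ belongs to $\mathcal{B}$ with probability $\E[R^r\mathbf{1}_{G_K}]$, because its points are independent of the run. Summing over $B$ and using Lemma~\ref{lem:count},
\[
\E[R^r\mathbf{1}_{G_K}]=\frac{\E|\mathcal{B}|}{\binom{N+r}r}\le4^Ke^{6400K}\Big(\frac{4r}N\Big)^r .
\]
Take $r=r_K=\lceil6403K+\log(1/\delta)\rceil$. Markov's inequality gives
\[
\P\big(G_K\text{ and }R>4e\,r_K/N\big)\le4^Ke^{6400K-r_K}\le2^{-K}\delta .
\]
If $r_K>N$, the same bound holds because $R\le1$. By a union bound, with probability at least $1-\delta$ we have $R\le4e\,r_K/N$ for every $K$ for which $G_K$ occurs. The choice $K=\max\{1,\lceil N_m+A\log C/m\rceil\}$ proves Theorem~\ref{thm:area}.\qed

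\section{Proof of Theorem~\ref{thm:upper}}

For an affine model, $L$ is convex and $\frac12$-smooth. Hence the map $\theta\mapsto\theta-\eta\nabla L(\theta)$ is nonexpansive.

\begin{lemma}[\textbf{Optimization}]\label{lem:opt}
Assume $(\gamma,b)$-separability and put $a=3\Lambda/\gamma^2$. Almost surely,
\[
\max_{s\le T}\|\theta_s-\theta_0\|\le\frac{5\Lambda}{2\gamma},\qquad A\le a,\qquad Q(\theta_T)\le\frac at .
\]
\end{lemma}

\begin{proof}
Let $\varrho=\Lambda/\gamma$ and $\hat\theta=\theta_0+\varrho\,\theta^*$. All margins at $\hat\theta$ are at least $\Lambda-b$. Thus $L(\hat\theta)\le Ce^{b-\Lambda}\le1/(e\gamma^2t)$, and so $2tL(\hat\theta)\le\varrho^2$. By \eqref{eq:ce} and Jensen's inequality, $\|\nabla L\|^2\le L$. Together with convexity and $\eta\le1$, this gives
\[
\|\theta_{s+1}-\hat\theta\|^2\le\|\theta_s-\hat\theta\|^2-\eta L(\theta_s)+2\eta L(\hat\theta).
\]
Therefore, for $s\le T$,
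\begin{equation}\label{eq:comp}
\|\theta_s-\hat\theta\|^2+\eta\sum_{j<s}L(\theta_j)\le2\varrho^2 .
\end{equation}
The first claim follows since $1+\sqrt2\le5/2$.

The formula for $g$ and separability give, for every $\theta$,
\begin{equation}\label{eq:perc}
\ip{-\nabla L(\theta)}{\theta^*}\ge\gamma Q(\theta).
\end{equation}
Summing along the run yields $\gamma A\le\ip{\theta_T-\theta_0}{\theta^*}\le3\varrho$, which is the second claim.

By nonexpansiveness, $\|\nabla L(\theta_s)\|$ is nonincreasing. By smoothness, $L(\theta_s)-L(\theta_{s+1})\ge\frac\eta2\|\nabla L(\theta_s)\|^2$. With \eqref{eq:comp},
\[
\frac{\eta T^2}4\|\nabla L(\theta_T)\|^2\le\sum_{s<T}(s+1)\big(L(\theta_s)-L(\theta_{s+1})\big)\le\sum_{s<T}L(\theta_s)\le\frac{2\varrho^2}\eta .
\]
So $\|\nabla L(\theta_T)\|\le3\varrho/t$, and \eqref{eq:perc} gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
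Put $\tau=t/N$ and $m=1+\frac12\log(1+\tau)$. A sample with margin $\mu$ has $q\ge1/(1+e^\mu)$. Using Lemma~\ref{lem:opt} and the inequality $\log(1+\tau)\le\tau/\sqrt{1+\tau}$, we get
\[
N_m\le2e^mNQ(\theta_T)\le2ea\frac{\sqrt{1+\tau}}\tau\le\frac{2ea}{\log(1+\tau)},\qquad\frac Am\le\frac{2a}{\log(1+\tau)} .
\]
Since $a/\log(1+\tau)=3N\mathcal{E}(t)$ and $m/2\ge1/2$, Theorem~\ref{thm:area} gives the bound. A misclassified train sample has $q\ge1/2$, so there are at most $2Na/t$ of them. This is less than $1$ when $t>6N\Lambda/\gamma^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\textbf{Reduction to logistic regression.} Use the labels $\pm1$, and let $M_{\pm1}=\pm\omega/\sqrt2$ for a unit vector $\omega\in\R^d$. Let $y$ be uniform and $x=yv/\sqrt2$, where $v$ is independent of $y$ and $\|v\|\le\sqrt2$. Start from $W_0=\omega w_0^T$. Then $W_s=\omega w_s^T$, the margin of a sample is $\ip{w_s}v$, and its feature is $\ip{w_s}vM_y$. With $\psi(u)=1/(1+e^u)$ and train vectors $v^{(1)},\dots,v^{(N)}$,
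\[
w_{s+1}=w_s+\frac\eta N\sum_i\psi\big(\ip{w_s}{v^{(i)}}\big)v^{(i)}.
\]

\medskip\noindent\textbf{The distribution.} Put $\nu=5\gamma^2\le5/16$. Take vectors $v_0,v_1,v_2$ with Gram matrix $\nu G$, where
\[
G=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix}.
\]
Let $\zeta$ be uniform on $100N^2$ orthonormal vectors, all orthogonal to $v_0,v_1,v_2$. For $l=1,2$, a sample has \emph{type $l$} with probability $p_l$, and then $v=v_l+\zeta$. Otherwise it has type $0$ and $v=v_0$. In all cases $\|v\|^2\le2\nu+1\le2$.

The vector $(\frac32v_0+2v_1+\frac32v_2)/(5\gamma)$ has norm $1$, and its inner product with every $v$ is $\gamma$. Choose $w_0$ in the span of $v_0,v_1,v_2$, with inner products $0,-b,0$ with these three vectors. The instance is then $(\gamma,b)$-separable. Swapping the columns of $M$ amounts to replacing $(\omega,w_0)$ by $(-\omega,-w_0)$. This makes all initial margins nonnegative, so the swapped instance is $(\gamma,0)$-separable.

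\medskip\noindent\textbf{The dynamics.} The vectors $\zeta$ in the train set are distinct with probability at least $1-1/200$. We work on this event. Let $K_l$ be the number of train samples of type $l$. By symmetry, all samples of type $l$ have the same coefficient $\alpha_l(s)$ in $w_s-w_0$. Put
\[
\kappa_l=2\nu K_l\le N,\qquad X_l=\kappa_l\alpha_l/2,\qquad\tau=t/N .
\]
The numbers $U_l=\ip{w_s}{v_l}$ are
\[
U_0=2X_0-X_1,\qquad U_1=\kappa_1\alpha_1-X_0-X_2-b,\qquad U_2=\kappa_2\alpha_2-X_1 .
\]
The train margins are $u_0=U_0$, and $u_l=U_l+\alpha_l$ for $l=1,2$. The coefficients satisfy
\[
\alpha_l(0)=0,\qquad\alpha_l(s+1)=\alpha_l(s)+\frac\eta N\psi(u_l(s)).
\]
If $K_l=0$, we use these equations as the definition of $\alpha_l$ and $u_l$. Each $\alpha_l$ is nondecreasing, and $\alpha_l(s)\le\tau s/T$. A test sample of type $l\in\{1,2\}$ with an unseen $\zeta$ has margin $U_l$. Hence
\begin{equation}\label{eq:bad}
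U_l(T)\le0\quad\Longrightarrow\quad\err(\theta_T)\ge p_l/2 .
\end{equation}

\medskip\noindent\textbf{Part (b).} Take $p_2=0$ and $p_1=\min\{1/2,\log(1/\delta)/(2N)\}$. Then $K_1=0$ with probability $(1-p_1)^N\ge e^{-2p_1N}\ge\delta$. In that case the train set contains no $\zeta$, and $U_1=-X_0-b\le0$. Now \eqref{eq:bad} proves (b).

\medskip\noindent\textbf{The error bound in part (a).} Define
\[
p(\kappa)=\min\Big\{\frac1{32},\frac\kappa{16\nu N}\Big\},\qquad\Gamma=b+\frac12\log(1+\gamma^2t).
\]
Each of $p_1,p_2$ will have the form $p(\kappa)$ with $\kappa\ge0$. By Markov's inequality, $K_l\le8Np_l$ with probability at least $7/8$, and then $\kappa_l\le\kappa$ and $K_l\le N/4$. We work on these two events as well, so that $K_0\ge N/2$.

Each step then raises $X_0$ by at least $\frac{\nu\eta}2\psi(2X_0)\ge\frac{\nu\eta}4e^{-2X_0}$. So it raises $e^{2X_0}$ by at least $\nu\eta/2\ge\gamma^2\eta$. By concavity of the logarithm,
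\begin{equation}\label{eq:bulk}
X_0(s)+b\ge b+\tfrac12\log(1+\gamma^2\eta s)\ge\Gamma s/T\qquad(0\le s\le T).
\end{equation}

\emph{Case 1: $\gamma^2t<1$, or $\tau\le1$, or $p(\Gamma/\tau)=1/32$.} Take $p_1=p(\Gamma/\tau)$ and $p_2=0$. By \eqref{eq:bulk}, $U_1(T)\le\kappa_1\tau-\Gamma\le0$. Thus
\[
\err(\theta_T)\ge p_1/2\gtrsim\min\{1,\Gamma/(\gamma^2t)\}.
\]
This is a constant if $p_1=1/32$. It is also a constant if $\gamma^2t<1$, because then $\Gamma\ge\gamma^2t/4$. If $\gamma^2t\ge1$, then $\Lambda\le7\Gamma$. If in addition $\tau\le1$, then $t\le2N\log(1+\tau)$, and so $\Gamma/(\gamma^2t)\gtrsim\mathcal{E}(t)$.

In the remaining cases we have $\tau>1$, $\Lambda\le7\Gamma$ and $p(\Gamma/\tau)<1/32$. By \eqref{eq:bad}, it suffices to obtain $U_l(T)\le0$ with $p_l=p(\kappa)$ for some $\kappa\gtrsim\Gamma/\log(1+\tau)$.

\emph{Case 2: $\Gamma\le160\tau$.} Put $H=\log(1+4(1+\Gamma)\tau)$, so that $1\le H\lesssim\log(1+\tau)$. Take $p_1=p(\Gamma/H)$ and $p_2=0$. The margin $u_1=(1+\kappa_1)\alpha_1-X_0-b$ starts at $-b\le0$. One step raises it by at most $\epsilon\psi(u_1)$, where $\epsilon=(1+\kappa_1)\eta/N\le2$. Since $e^z\le1+4z$ on $[0,2]$ and $\psi(u)\le e^{-u}$, one step raises $e^{u_1}$ by at most $4\epsilon$. As $\kappa_1\le\Gamma$, we obtain $u_1(T)\le H$.

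Suppose that $U_1(T)>0$. Then $\alpha_1(T)<H$, and \eqref{eq:bulk} gives $U_1(T)\le\kappa_1H-\Gamma\le0$, a contradiction.

\emph{Case 3: $\Gamma>160\tau$.} Here type $1$ stays misclassified and pushes steadily against type $2$. Put $H=2+\log(64\tau)\lesssim\log(1+\tau)$. Take $p_1=p(\Gamma/\tau)$ and $p_2=p(\Gamma/(64H))$. We have $Np_1=\Gamma/(16\nu\tau)\ge32$. By Chebyshev's inequality, $|K_1-Np_1|\le Np_1/2$ with probability at least $7/8$. We use this event in place of the weaker event $K_1\le8Np_1$. On it,
\[
\frac\Gamma{16\tau}\le\kappa_1\le\frac{3\Gamma}{16\tau},\qquad\text{and so}\qquad(1+\kappa_1)\tau\le\Gamma .
\]
By \eqref{eq:bulk}, $u_1(s)\le\big((1+\kappa_1)\tau-\Gamma\big)s/T\le0$ for all $s\le T$. Hence $\psi(u_1)\ge1/2$, and each step raises $X_1$ by at least $\Gamma\eta/(64\tau N)$. In particular, $X_1(T)\ge\Gamma/64$.

The margin $u_2=(1+\kappa_2)\alpha_2-X_1$ starts at $0$ and rises by at most $2$ in one step. Since $1+\kappa_2\le\Gamma$, we also have
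\[
u_2(s+1)-u_2(s)\le\frac{\eta\Gamma}N\Big(e^{-u_2(s)}-\frac1{64\tau}\Big).
\]
So $u_2$ cannot rise when $u_2\ge\log(64\tau)$, and therefore $u_2(T)\le H$. Suppose that $U_2(T)>0$. Then $\alpha_2(T)<H$, and $U_2(T)\le\kappa_2H-\Gamma/64\le0$, a contradiction.

In each case, the events we used hold together with probability at least $1-\frac18-\frac18-\frac1{200}>\frac23$.

\medskip\noindent\textbf{Neural collapse.} We use Theorem~3 of \citet{soudry}. For the summed logistic loss on separable data, with any initial point and any step size below $8/\sigma_{\max}^2$, it gives $w_s/\log s\to\hat w$. Here $\sigma_{\max}$ is the largest singular value of the data matrix, and $\hat w$ is the shortest vector with all margins at least $1$. Our step size $\eta/N$ qualifies, since $\sigma_{\max}^2\le2N$.

We claim that every train margin of $\hat w$ equals $1$. Look for a combination of the train vectors, with a coefficient $\hat\alpha_l$ for each type $l$ that is present, whose train margins all equal $1$. In the unknowns $\nu K_l\hat\alpha_l$, this is a linear system with right-hand side $\mathbf{1}$. Its matrix is a principal submatrix of $G$ plus a nonnegative diagonal matrix. It is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus the system has a solution with all $\hat\alpha_l\ge0$. The resulting vector satisfies the optimality conditions for $\hat w$, which proves the claim.

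The features therefore satisfy $W_sx_i/\log s\to M_{y_i}$ for all $i$. This argument does not depend on $w_0$, so it also applies to the swapped instance.\qed

\section{Proof of Theorem~\ref{thm:net}}

We use two more facts about CE. First, the Hessian of $\ell$ has trace at most $2q$, and hence operator norm at most $2q$. Second, $q=S/(1+S)$ with $S=\sum_{y'\ne y}e^{u_{y'}-u_y}$. So moving the logits by at most $1/4$ in norm multiplies $q$ by at most $e^{\sqrt2/4}<3/2$.

Let $\bar\theta_s$ be the run of the tangent model on the same train set. Let $\bar q_{i,s}$ be its values of $q$, and let $\bar Q_s$ be their average. Lemma~\ref{lem:opt} gives $\eta\sum_{s<T}\bar Q_s\le a=3\Lambda/\gamma^2$. The choice of $\varepsilon$ gives
\[
\varepsilon D(6a+1)\le57\varepsilon\Lambda^2/\gamma^3\le1/4 .
\]
We prove by induction on $s\le T$ that
\begin{equation}\label{eq:couple}
\|\theta_s-\bar\theta_s\|\le6\varepsilon D\,\eta\sum_{j<s}\bar Q_j .
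\end{equation}
This is clear for $s=0$. If it holds at $s$, then $\|\theta_s-\theta_0\|\le5\Lambda/(2\gamma)+1/4\le D$. So for almost every $x$, both $f(\theta_s;x)$ and $\bar f(\theta_s;x)$ are within $\varepsilon D(6a+1)\le1/4$ of $\bar f(\bar\theta_s;x)$. The same is true of the segment between them. At the point $\theta_s$, the gradients of the $i$-th loss in the two models therefore differ by at most
\[
\varepsilon\|g(f(\theta_s;x_i))\|+\|g(f(\theta_s;x_i))-g(\bar f(\theta_s;x_i))\|\le\tfrac32\bar q_{i,s}\big(\sqrt2\,\varepsilon+2\varepsilon D\big)\le6\varepsilon D\,\bar q_{i,s},
\]
where we used $D\ge1$. The gradient step of the tangent model is nonexpansive, so \eqref{eq:couple} follows at $s+1$.

At $s=T$, the logits of the two runs differ by at most $1/4$ in norm, and so their margins differ by at most $\sqrt2/4<1/2$. Every test sample that the network misclassifies thus has margin at most $1/2$ in the tangent run. Theorem~\ref{thm:upper} bounds the probability of such samples.\qed

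\end{document}
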